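# Linear Regions Bound the Size of Mixed-Integer Formulations of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a mixed-integer formulation of a rectifier network can be. Serra, Tjandraatmadja and Ramalingam (2018) gave an upper bound $B$ on the number of linear regions and, separately, a formulation with one binary variable per neuron. We show that their bound governs how far their formulation can be improved. For $n_0$ inputs and $L$ hidden layers of width $n$, with $n_0$ and $L$ fixed, we present (i) networks for which any formulation with $k$ general integer variables and $s$ inequalities has $2^k s\ge n^{n_0L}/\operatorname{polylog}n$, even if it only has to optimize linear objectives correctly; (ii) for every network, an exact formulation of quadratic size with $\lceil\log_2B\rceil$ binary variables; and (iii) formulations that match the lower bound up to logarithmic factors when $k=0$, and up to a further factor $n^2$ for all $k\le\lceil\log_2B\rceil$. The lower bound is unconditional. It implies that, in the worst case, a sharp formulation is essentially as large as a list of all linear regions.

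## 1 Introduction

Mixed-integer programming is a standard tool for verifying deep neural networks (DNNs) and for optimizing over them (Huchette et al., 2023). The usual model of a network with rectified linear units (ReLUs) has one binary variable and a few big-$M$ inequalities per neuron (Cheng et al., 2017; Serra et al., 2018; Fischetti and Jo, 2018). It is small, but it has many integer variables and a weak linear relaxation. Anderson et al. (2020) gave ideal formulations of a single neuron, and Singh et al. (2019) convexified small groups of neurons jointly.

Serra et al. (2018) used this model to count linear regions. They also proved an upper bound on the number of regions, of order $n^{n_0L}$, and described the network as a disjunction over its regions. Convexifying that disjunction removes all integer variables, at the cost of one block of constraints per region. One may hope for something much better than either model, such as a small formulation with very few integer variables. The number of regions is used in practice as an indicator of difficulty (Plate et al., 2025), but we know of no earlier result showing that all formulations must pay for it.

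Existing lower bounds do not answer this question. Froese et al. (2025) show that the exponent in the running time of verification must grow with the input dimension, assuming the Exponential Time Hypothesis. Unconditional bounds on linear formulations are known for the correlation polytope (Fiorini et al., 2015; Kaibel and Weltge, 2015). Kwan et al. (2022) construct polytopes with $v$ vertices and dimension $v^{o(1)}$ that need $v^{1-o(1)}$ inequalities. Bounds that allow integer variables were developed for combinatorial problems by Hildebrand et al. (2017), Cevallos et al. (2018) and Schade et al. (2023). The reduction used in the last two works pays a factor $k^{O(k)}$ or more to eliminate $k$ integer variables, whereas a tight answer to our question can afford only $2^k$. On the constructive side, the formulations of Vielma and Nemhauser (2011) use logarithmically many binary variables, but they list the pieces of the function explicitly.

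**Main Contributions**

- We construct networks for which every formulation has $2^ks$ at least the maximal number of linear regions, up to logarithmic factors. The integer variables may be unbounded and the coefficients may be arbitrary reals. (See Section 3.)
- We show that $\lceil\log_2B\rceil$ binary variables and polynomially many inequalities suffice for every rectifier network, where $B$ is the bound of Serra et al. (2018). For width $n$, this replaces $Ln$ binary variables by at most $\lceil n_0L\log_2(n+1)\rceil$. (See Section 4.1.)
- We give nearly matching formulations for every smaller number of binary variables. For inputs of dimension one, we determine the worst-case number of integer variables in an exact formulation. (See Sections 4.2 and 4.3.)

## 2 Notations and Background

A rectifier network has input $x=h^0\in X:=[0,1]^{n_0}$ and hidden layers of widths $n_1,\dots,n_L$. It computes
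$$h^l=\max\{0,\,W^lh^{l-1}+b^l\},\qquad y=F(x)=W^{L+1}h^L .$$
Let $N=n_1+\dots+n_L$. A unit is *active* when its preactivation is positive. The *activation pattern* $\zeta\in\{0,1\}^N$ of an input records the active units, and a *linear region* is a nonempty set consisting of all inputs with a given pattern. Theorem 1 of Serra et al. (2018) bounds the number of regions by
$$B=\sum_{(j_1,\dots,j_L)\in J}\ \prod_{l=1}^L\binom{n_l}{j_l},$$
where $J$ consists of the integer vectors with $0\le j_l\le\min\{n_0,\,n_1-j_1,\dots,n_{l-1}-j_{l-1},\,n_l\}$ for all $l$. Note that $B\le 2^N$ and $B\le\prod_{l=1}^L(n_l+1)^{n_0}$.

Let $\Gamma=\{(x,F(x)):x\in X\}$ be the graph of the network. Its convex hull is a polytope.

**Definition 1.** A *formulation* consists of $s$ linear inequalities and any number of linear equations in $x$, $y$ and auxiliary variables, together with the requirement that $k$ of the variables be integers. Let $\Pi$ be the projection of its solutions to $(x,y)$. The formulation is *exact* if $\Pi=\Gamma$, and *faithful* if $\operatorname{conv}\Pi=\operatorname{conv}\Gamma$.

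Thus a formulation is faithful when every linear objective in $(x,y)$ attains the correct optimum. Exact formulations are faithful. A formulation is *sharp* if its linear relaxation projects onto $\operatorname{conv}\Gamma$. Dropping integrality from a sharp formulation gives a faithful one with $k=0$.

Serra et al. (2018) model a unit $i$ with preactivation $g_i$ by
$$g_i=h_i-\bar h_i,\qquad 0\le h_i\le M\zeta_i,\qquad 0\le\bar h_i\le M(1-\zeta_i). \tag{1}$$
With $\zeta$ binary and $M$ large, this is an exact formulation with $k=N$.

Besides the Farkas lemma and Motzkin's transposition theorem, we use three classical results.

- **Zaslavsky (1975).** An arrangement of $m$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom mj\le(m+1)^d$ cells.
- **Doignon (1973).** If finitely many convex sets in $\mathbb R^k$ have no integer point in common, then the same is true of some subfamily of at most $2^k$ sets.
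- **Balas (1998).** The convex hull of $r$ nonempty polytopes, each given by equations and at most $s$ inequalities, is the projection of a polyhedron with at most $r(s+1)$ inequalities.

## 3 A Lower Bound for Mixed-Integer Formulations

### 3.1 The Bound and Its Consequences

The main result of this paper is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n_0,L\ge1$ and $n_1,\dots,n_L\ge2$, put $\ell=\lceil n_0\sum_{l=1}^L\log_2n_l\rceil$, and suppose that $n_1,\dots,n_L\ge C\ell^{14}$. Then there is a rectifier network with these widths and at most $C\ell^{13}$ outputs such that every faithful formulation satisfies*
$$2^k(s+2)\ \ge\ \frac1{16\ell^2}\left(\prod_{l=1}^{L-1}\left\lfloor\frac{n_l}{4n_0}\right\rfloor^{n_0}\right)\left\lfloor\frac{n_L}{C\ell^{14}}\right\rfloor^{n_0}.$$

We have not tried to optimize the powers of $\ell$.

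**Corollary 2.** *Fix $n_0$, let all layers have width $n$, and let $n\to\infty$. For the networks of Theorem 1, every faithful formulation satisfies*

*(a) $2^k(s+2)=\Omega\big(n^{n_0L}/\log^{14n_0+2}n\big)$ if $L$ is fixed;*

*(b) $2^k(s+2)\ge B^{1-o(1)}$, uniformly over $1\le L\le n^{1/15}$.*

*Proof.* Since $\ell=O(L\log n)$, the width condition holds for large $n$, and (a) follows. For (b), the binary logarithm of the bound is at least $n_0L\log_2n-O(L+\log\log n)$, while $\log_2B\le n_0L\log_2(n+1)$. ∎

The two ends of this tradeoff deserve comment.

1. **Sharp formulations must be large.** For fixed $n_0$ and $L$, a sharp formulation needs $n^{n_0L}/\operatorname{polylog}n$ inequalities in the worst case, whatever auxiliary variables it uses. Listing the vertices of all regions gives $O(n^{n_0L})$ (Proposition 12). Hence no way of strengthening the relaxation reaches the convex hull much more cheaply than enumeration, even for one hidden layer.

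2. **Small formulations need about $\log_2B$ integer variables.** For fixed $n_0$ and $L$, if $s\le n^c$ then $k\ge(n_0L-c)\log_2n-O(\log\log n)$. An integer variable lowers the bound on the size by only a factor of two, even if it is unbounded.

The proof has two parts. We first construct a polytope with about as many vertices as a network can have regions, in a dimension that is only polylogarithmic in that number, and show that it has no small formulation. We then obtain it from a face of $\operatorname{conv}\Gamma$.

### 3.2 A Polytope of Residues

Fix integers $\ell\ge4$ and $1\le R\le2^\ell$, and put
$$\Xi=\{0,\dots,R-1\},\qquad \mu=2\ell^2,\qquad K=2\mu\ell=4\ell^3 .$$
Let $p_1,\dots,p_K$ be the first $K$ primes and let $\mathcal M=\{p_ap_b:a<b\}$. For $\xi\in\Xi$, define a 0/1 vector $\rho(\xi)$ with one coordinate for each $q\in\mathcal M$ and each residue $r$ modulo $q$. That coordinate is 1 exactly when $\xi\equiv r\pmod q$. Let
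$$P=\operatorname{conv}\{\rho(\xi):\xi\in\Xi\}.$$
Chebyshev's estimate $p_K=O(K\log K)$ shows that the number of coordinates is
$$D=\sum_{q\in\mathcal M}q\le C_0\ell^{13}$$
for an absolute constant $C_0$.

Let $U=\{(a,r):1\le a\le K,\ 0\le r<p_a\}$ and $E_\xi=\{(a,\ \xi\bmod p_a):1\le a\le K\}$. A positive integer below $2^\ell$ has fewer than $\ell$ prime factors, so
$$|E_\xi|=K,\qquad |E_\xi\cap E_{\xi'}|\le\ell\quad\text{for }\xi\ne\xi'. \tag{2}$$

For every $Y\subseteq U$ there is an affine function $f_Y$ with
$$f_Y(\rho(\xi))=(|E_\xi\cap Y|-1)^2\qquad\text{for all }\xi\in\Xi. \tag{3}$$
Indeed, put $t=|E_\xi\cap Y|$ and write $(t-1)^2=1-t+2\binom t2$. The term $t$ is a sum of indicators of congruences modulo one prime, and each of these is a sum of coordinates of $\rho(\xi)$. The term $\binom t2$ is a sum of indicators of pairs of congruences modulo distinct primes. Each of those is one coordinate, by the Chinese remainder theorem.

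The inequalities $f_Y\ge0$ are therefore valid for $P$. They are the unique disjointness inequalities used by Fiorini et al. (2015).

We say that $Y$ *misses* $\xi$ if $E_\xi\cap Y=\emptyset$, and *hits $\xi$ once* if $|E_\xi\cap Y|=1$. We call $Y$ *bad* for a set $A\subseteq\Xi$ if it misses at least $\mu$ elements of $A$ and hits no element of $A$ once.

The next lemma is related to the bound of Kaibel and Weltge (2015) on rectangles of the unique disjointness matrix. Property (2) lets us work with a set $Y$ so sparse that it misses a constant fraction of $\Xi$.

**Lemma 3.** *Let $Y$ contain each element of $U$ independently with probability $2/(K+2)$. For every $A\subseteq\Xi$, the probability that $Y$ is bad for $A$ is at most $2^{-\mu}$.*

*Proof.* For each bad $Y$, fix distinct missed elements $\xi_1,\dots,\xi_\mu\in A$. Call an element of $E_{\xi_i}$ *private* if it lies in no other $E_{\xi_j}$. By (2), each $E_{\xi_i}$ has at least $K-\mu\ell=K/2$ private elements. Let $\mathcal T(Y)$ consist of all sets formed by choosing at most one private element from each $E_{\xi_i}$. These sets are disjoint from $Y$.

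We claim that, for $T\in\mathcal T(Y)$,
$$T=\{e\in U:\ E_\xi\cap(Y\cup T)=\{e\}\text{ for some }\xi\in A\}.$$
If $e\in T$ is private to $E_{\xi_i}$, then $E_{\xi_i}\cap(Y\cup T)=\{e\}$. Conversely, suppose that $E_\xi\cap(Y\cup T)=\{e\}$ with $\xi\in A$. If $e$ were in $Y$, then $Y$ would hit $\xi$ once, which a bad set does not do. Hence $e\in T$.

By the claim, the union $Y\cup T$ determines both $T$ and $Y$. Adding an element to a set multiplies its probability by $2/K$. Therefore
$$1\ \ge\sum_{Y\text{ bad}}\ \sum_{T\in\mathcal T(Y)}\Pr(Y)\left(\frac2K\right)^{|T|}\ \ge\ \sum_{Y\text{ bad}}\Pr(Y)\left(1+\frac K2\cdot\frac2K\right)^{\mu}=\ 2^\mu\Pr(\text{bad}).\qquad∎$$

We next extend the covering argument of Yannakakis (1991) to integer variables. The use of Doignon's theorem to obtain $2^k$ dual solutions comes from mixed-integer duality (Baes et al., 2016; Basu et al., 2017). What we need in addition is that all the resulting covers are drawn from one small family.

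**Lemma 4.** *Let $v_\xi$, for $\xi\in\Xi$, be solutions of a mixed-integer linear system with $k$ integer variables and $s$ inequalities. There is a family $\mathcal A$ of at most $(s+1)(R+1)^{k+1}$ subsets of $\Xi$ with the following property. If an affine function $f$ is nonnegative on all solutions, then $\{\xi:f(v_\xi)>0\}$ is a union of at most $2^k(s+2)$ members of $\mathcal A$.*

*Proof.* Write the inequalities as $\sigma_i(v)\ge0$. Let $z(v)\in\mathbb R^k$ be the vector of variables required to be integers, and let $z_\xi=z(v_\xi)$. Put $A_0=\Xi$ and $A_i=\{\xi:\sigma_i(v_\xi)>0\}$. Let $\mathcal A$ consist of the sets
$$A_i\cap\{\xi:g(z_\xi)>0\},\qquad 0\le i\le s,\quad g:\mathbb R^k\to\mathbb R\text{ affine}.$$

By slightly lowering the constant term of $g$, we may assume that no $g(z_\xi)$ is zero. The set $\{\xi:g(z_\xi)>0\}$ is then determined by a cell of an arrangement of $R$ hyperplanes in the $(k+1)$-dimensional space of affine functions. This gives the bound on $|\mathcal A|$. By slightly raising the constant term instead, we see that the sets $A_i\cap\{\xi:g(z_\xi)\ge0\}$ also belong to $\mathcal A$.

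Now let $f$ be given, and let $Z=\operatorname{conv}\{z_\xi:\xi\in\Xi\}$. For each of the finitely many integer points $w\in Z$, the solutions with $z(v)=w$ form a polyhedron. It is nonempty by convexity, and $f$ is nonnegative on it. By the Farkas lemma,
$$f(v)=\alpha_{w,0}+\sum_{i=1}^s\alpha_{w,i}\,\sigma_i(v)+g_w(z(v)) \tag{4}$$
for all $v$ satisfying the equations of the system. Here all $\alpha_{w,i}$ are nonnegative, and $g_w$ is affine with $g_w(w)=0$.

The convex sets $Z\cap\{g_w<0\}$ have no common integer point, since the one indexed by $w$ excludes $w$. By Doignon's theorem, some $2^k$ or fewer of them have no common integer point. As each $z_\xi$ is an integer point of $Z$, the corresponding sets $\Xi_w=\{\xi:g_w(z_\xi)\ge0\}$ cover $\Xi$.

For $\xi\in\Xi_w$, all $s+2$ terms on the right of (4) are nonnegative at $v_\xi$. Thus $f(v_\xi)>0$ if and only if one of them is positive. The subset of $\Xi_w$ on which a given term is positive belongs to $\mathcal A$. Taking the union over the terms and over the selected points $w$ proves the lemma. ∎

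**Proposition 5.** *Suppose that the solutions of a mixed-integer linear system with $k$ integer variables and $s$ inequalities project to a set whose convex hull is $P$. Then $2^k(s+2)\ge R/(16\ell^2)$.*

*Proof.* We may assume that $2^k(s+2)\le R\le2^\ell$, so that $k+1\le\ell$ and $s+1\le2^\ell$. Each $\rho(\xi)$ is a 0/1 vector and hence a vertex of $P$. It is therefore the projection of a solution $v_\xi$. The family given by Lemma 4 has size
$$|\mathcal A|\le2^\ell\cdot2^{(\ell+1)\ell}\le2^{\mu-8},$$
because $\ell\ge4$.

Draw $Y$ as in Lemma 3. The probability that it is bad for some member of $\mathcal A$ is at most $2^{-8}$. The expected number of missed elements is $R(1+2/K)^{-K}\ge e^{-2}R$. Since $e^{-2}-2^{-8}>1/8$, some $Y$ misses at least $R/8$ elements and is bad for no member of $\mathcal A$.

Apply Lemma 4 to $f_Y$. By (3), we obtain at most $2^k(s+2)$ members of $\mathcal A$ that cover all missed elements and contain no element that is hit once. As $Y$ is not bad for them, each contains fewer than $\mu$ missed elements. Hence $R/8\le2^k(s+2)\mu$. ∎

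### 3.3 A Network That Computes the Residues

We return to the setting of Theorem 1 and take $C=C_0+32$. Its hypotheses imply $\ell\ge4$ and $n_0L\le\ell$. Put
$$Q_l=\left\lfloor\frac{n_l}{4n_0}\right\rfloor\ \ (l<L),\qquad Q_L=\left\lfloor\frac{n_L}{C\ell^{14}}\right\rfloor,\qquad R=\prod_{l=1}^LQ_l^{n_0}.$$
Then $1\le R\le2^\ell$.

The network folds each input coordinate as in Montúfar et al. (2014), and reads one digit of $\xi$ from each coordinate at each layer. Residues suit this construction because they can be accumulated by addition. In particular, the last layer can both read its own digits and produce $\rho(\xi)$. This is why the exponent is $n_0L$ rather than $n_0(L-1)$.

**Lemma 6.** *There is a network with widths $n_1,\dots,n_L$ and output $(y_0,y')\in\mathbb R\times\mathbb R^D$ such that $y_0\ge0$ on $X$ and*
$$\{y'(x):x\in X,\ y_0(x)=0\}=\{\rho(\xi):\xi\in\Xi\}.$$

*Proof.* We first define the outputs and then count the units.

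*Digits.* For $l<L$, divide $[0,1]$ into $2Q_l-1$ equal closed intervals. Call the first, third, fifth, … intervals *blocks*, numbered $0,\dots,Q_l-1$, and call the others *gaps*. Let $\phi_l$ increase linearly from 0 to 1 on each block and decrease linearly from 1 to 0 on each gap. Let $\pi_l$ be the distance to the union of the blocks. For the last layer, let $\pi_L$ be the distance to $\{0,1/Q_L,\dots,(Q_L-1)/Q_L\}$. Define
$$u_i^1=x_i,\qquad u_i^{l+1}=\phi_l(u_i^l),\qquad y_0=\sum_{i=1}^{n_0}\sum_{l=1}^L\pi_l(u_i^l).$$

We have $y_0=0$ exactly when there are digits $a_{i,l}\in\{0,\dots,Q_l-1\}$ such that $u_i^l$ lies in block $a_{i,l}$ for $l<L$ and $u_i^L=a_{i,L}/Q_L$. Every choice of digits occurs, since $\phi_l$ maps each block onto $[0,1]$. Choose mixed-radix place values $\omega_{i,l}$, so that $\xi=\sum_{i,l}\omega_{i,l}a_{i,l}$ is a bijection from digit vectors to $\Xi$.

*Residues.* For $q\in\mathcal M$ and $l<L$, let $\psi_{q,i,l}$ be the continuous function that equals $(\omega_{i,l}\,a)\bmod q$ on block $a$ and is affine on each gap. Define
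$$\tau_q=\sum_{i=1}^{n_0}\left(\sum_{l=1}^{L-1}\psi_{q,i,l}(u_i^l)+(\omega_{i,L}\bmod q)\,Q_L\,u_i^L\right).$$
On all of $X$ we have $0\le\tau_q\le qn_0(L-1+Q_L)\le q\ell Q_L$. When $y_0=0$, the value $\tau_q$ is an integer congruent to $\xi$ modulo $q$.

Let coordinate $(q,r)$ of $y'$ be the function of $\tau_q$ that is 1 at integers congruent to $r$ modulo $q$, is 0 at the other integers, and is affine in between. Then $y'=\rho(\xi)$ whenever $y_0=0$.

*Widths.* Suppose that a continuous function on $[\beta_0,\beta_t]$ is affine between consecutive points $\beta_0<\dots<\beta_t$. Then it is a constant plus a linear combination of the $t$ units $\max\{0,u-\beta_j\}$ with $j<t$. Such combinations are absorbed into the weights and biases of the next layer.

For $l<L$, the functions $\phi_l$, $\pi_l$ and $\psi_{q,i,l}$ are all affine on each block and on each half of a gap. Hence $3Q_l$ units per coordinate compute all of them at $u_i^l$. The partial sums of $y_0$ and of the $\tau_q$ from earlier layers are nonnegative, so each passes unchanged through one unit. There are $|\mathcal M|+1\le8\ell^6$ such sums. Layer $l$ thus uses at most $3n_0Q_l+8\ell^6\le n_l$ units.

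Each $u_i^L$ and each $\tau_q$ is an affine function of $h^{L-1}$. Layer $L$ uses at most $2n_0Q_L$ units for the values $\pi_L(u_i^L)$, one unit for the partial sum of $y_0$, and one constant unit. For each $q$, another $q\ell Q_L$ units compute all coordinates $(q,r)$ of $y'$. The total is at most
$$(2\ell+2+C_0\ell^{14})\,Q_L\le C\ell^{14}Q_L\le n_L.$$
All remaining units get zero weights. ∎

*Proof of Theorem 1.* Take the network of Lemma 6, which has $D+1\le C\ell^{13}$ outputs, and any faithful formulation of it. Since $y_0\ge0$ on $\operatorname{conv}\Pi=\operatorname{conv}\Gamma$,
$$\operatorname{conv}(\Pi\cap\{y_0=0\})=(\operatorname{conv}\Gamma)\cap\{y_0=0\}=\operatorname{conv}(\Gamma\cap\{y_0=0\}).$$
By Lemma 6, the last set projects onto $P$. Adding the equation $y_0=0$ changes neither $k$ nor $s$, so Proposition 5 gives the result. ∎

## 4 Matching Formulations for Rectifier Networks

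### 4.1 A Formulation with Few Binary Variables

The following theorem holds for all widths and all real weights.

**Theorem 7.** *Every rectifier network has an exact formulation with $\lceil\log_2B\rceil$ binary variables and $O(N(N+n_0^2))$ inequalities, where the implied constant is absolute. The feasible values of the binary variables are in bijection with the linear regions.*

For example, a network with 5 inputs and 6 layers of width 50 can be modeled with 128 binary variables instead of 300.

We keep constraints (1) but make $\zeta$ continuous. The binary variables hold a short code for a region, and further linear constraints decode it. The code makes explicit the deletion and restriction argument behind Zaslavsky's bound, one layer at a time.

Number the units $1,\dots,N$ layer by layer. Given $\zeta\in\{0,1\}^N$, let $g_i(x)$ be the preactivation of unit $i$ when each unit $j$ in an earlier layer outputs $\zeta_j$ times its own preactivation. This is an affine function of $x$. Let $H_i$ be $\{g_i>0\}$ if $\zeta_i=1$ and $\{g_i\le0\}$ otherwise. The inputs with pattern $\zeta$ form the set $X\cap H_1\cap\dots\cap H_N$.

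For a second vector $c\in\{0,1\}^N$, define the convex set
$$T_i=X\cap H_1\cap\dots\cap H_{i-1}\cap\{g_j=0\text{ for all }j>i\text{ in the layer of }i\text{ with }c_j=1\}.$$
Let $t_i(\zeta,c)$ be 1 if $g_i$ is positive somewhere on $T_i$, and 0 otherwise. We link patterns to codes by the equations
$$\zeta_i+c_i=t_i(\zeta,c),\qquad i=1,\dots,N. \tag{5}$$
Let $\mathcal C$ be the set of $c\in\{0,1\}^N$ whose numbers of ones per layer form a vector in $J$. Then $|\mathcal C|=B$.

**Lemma 8.** *For each $c\in\{0,1\}^N$, at most one $\zeta\in\{0,1\}^N$ satisfies (5). If $\zeta$ is the pattern of a region, then exactly one $c\in\{0,1\}^N$ satisfies (5), and this $c$ belongs to $\mathcal C$.*

*Proof.* The value $t_i$ depends on $\zeta$ only through $\zeta_1,\dots,\zeta_{i-1}$. This proves the first claim.

Let $\zeta$ be the pattern of a region, and go through a layer from its last unit to its first. The value $t_i$ depends on $c$ only through later units of that layer, so $c_i=t_i-\zeta_i$ is forced. We show by induction that $T_i\cap H_i\ne\emptyset$ and $c_i\in\{0,1\}$.

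For the last unit of the layer, $T_i\cap H_i$ contains the region. Suppose that $T_i\cap H_i\ne\emptyset$. If $\zeta_i=1$, then $t_i=1$ and $c_i=0$. If $\zeta_i=0$, then $c_i=t_i\in\{0,1\}$. When $c_i=1$, the function $g_i$ takes both a positive and a nonpositive value on $T_i$, so it has a zero there. If unit $i-1$ lies in the same layer, then $T_{i-1}\cap H_{i-1}$ equals $T_i$ when $c_i=0$ and $T_i\cap\{g_i=0\}$ when $c_i=1$. It is nonempty in both cases.

It remains to bound the number $j_l$ of ones of $c$ in layer $l$. If $c_i=1$, then $g_i$ is not constant on $T_i$, whereas every later $g_j$ of the layer with $c_j=1$ vanishes there. The gradients of these $j_l$ functions are therefore linearly independent. They are rows of
$$W^l\operatorname{diag}(\zeta^{l-1})W^{l-1}\cdots\operatorname{diag}(\zeta^1)W^1,$$
where $\zeta^m$ is the part of $\zeta$ in layer $m$. Since $c_i=1$ implies $\zeta_i=0$, the matrix $\operatorname{diag}(\zeta^m)$ has rank at most $n_m-j_m$. Hence $j_l\le\min\{n_0,n_1-j_1,\dots,n_{l-1}-j_{l-1},n_l\}$. ∎

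Evaluating $t_i$ means deciding whether a linear system is solvable. This needs no integer variables, because we can ask for a solution and a certificate of infeasibility at the same time.

**Lemma 9.** *Fix row vectors $a_1,\dots,a_p$ and flags $e_1,\dots,e_p\in\{0,1\}$. For switches $u\in\{0,1\}^p$, let $S(u)$ be the system that contains, for each $r$ with $u_r=1$, the condition $a_rv>0$ if $e_r=1$ and $a_rv\ge0$ if $e_r=0$. Consider the constraints*
$$0\le t\le1,\qquad \|v\|_\infty\le M,\qquad a_rv\ge e_rt-M(1-u_r)\quad\forall r,$$
$$0\le\lambda_r\le Mu_r\quad\forall r,\qquad \sum_r\lambda_ra_r=0,\qquad \sum_re_r\lambda_r=1-t.$$
*If $M$ is large enough, they are feasible for every $u\in\{0,1\}^p$. They force $t=1$ if $S(u)$ is solvable and $t=0$ otherwise.*

*Proof.* If $t>0$, then $v$ solves $S(u)$. If $t<1$, then $S(u)$ has no solution $v'$, since otherwise $0=\sum_r\lambda_ra_rv'>0$. So $t$ has the stated value.

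If $S(u)$ is solvable, take $t=1$, $\lambda=0$, and a solution $v$ scaled so that its strict rows are at least 1. Otherwise take $t=0$, $v=0$, and the multipliers given by Motzkin's theorem. There are finitely many $u$, so one value of $M$ accommodates all these choices. ∎

Finally, we index the codes by integers. This uses the standard simulation of Boolean circuits by linear inequalities (Valiant, 1982; Yannakakis, 1991). The proof is in Appendix A.

**Lemma 10.** *There is a system with $\lceil\log_2B\rceil$ binary variables, further continuous variables that include $c\in\mathbb R^N$, and $O(N(N+n_0^2))$ inequalities, with the following property. Each feasible binary vector determines $c$, and this gives a bijection from the feasible binary vectors to $\mathcal C$.*

*Proof of Theorem 7.* Start with the system of Lemma 10. For each unit $i$, we describe $T_i\cap\{g_i>0\}$ by a homogeneous system in new variables $(\theta,\hat x,\hat h)$. For a unit $j$ in layer $l$, write $\hat g_j=W^l_j\hat h^{l-1}+\theta b^l_j$, where $\hat h^0=\hat x$. Counting an equation as two inequalities, the rows and their switches are as follows.

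| Rows | Switch |
|---|---|
| $\theta>0$, $\ 0\le\hat x\le\theta\mathbf 1$, $\ \hat g_i>0$ | $1$ |
| $\hat g_j>0$, $\ \hat h_j=\hat g_j$, for $j<i$ | $\zeta_j$ |
| $\hat g_j\le0$, $\ \hat h_j=0$, for $j<i$ | $1-\zeta_j$ |
| $\hat g_j=0$, for $j>i$ in the layer of $i$ | $c_j$ |

Dividing by $\theta$ shows that this system is solvable exactly when $t_i(\zeta,c)=1$. Add the constraints of Lemma 9 for it, with output $t_i$, and impose $\zeta_i=t_i-c_i\ge0$.

Apply Lemma 9 once more to the system that describes $X\cap H_1\cap\dots\cap H_N$ in the same way, and require its output to be 1. Lastly, add constraints (1), $x\in X$ and $y=W^{L+1}h^L$. Each of the $N+1$ applications of Lemma 9 takes $O(N+n_0)$ inequalities, so the size is as claimed.

In any solution, $c\in\mathcal C$. By induction on $i$, the switches of the $i$th system are binary, so $t_i=t_i(\zeta,c)$ and $\zeta_i\in\{0,1\}$. Thus (5) holds, and the last test shows that $\zeta$ is the pattern of a region. Since $\zeta$ is binary, (1) gives $y=F(x)$.

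Conversely, let $x\in X$ have pattern $\zeta$, and take its code $c$ from Lemma 8. By Lemmas 9 and 10, these values extend to a solution. The formulation is therefore exact, and the uniqueness statements in Lemmas 8 and 10 give the bijection. ∎

### 4.2 Trading Binary Variables for Inequalities

**Corollary 11.** *For every rectifier network and every integer $0\le k\le\lceil\log_2B\rceil$, there is a faithful formulation with $k$ binary variables and $O\big(N(N+n_0^2)\,B/2^k\big)$ inequalities.*

*Proof.* In the formulation of Theorem 7, relax $k$ binary variables to $[0,1]$ and fix the others in all possible ways. This gives at most $2B/2^k$ polytopes. Take Balas's formulation of the convex hull of the nonempty ones, and require the $k$ variables to be binary again.

Every original solution remains feasible. Conversely, a convex combination of points of $[0,1]^k$ is binary only if all points with positive weight equal it. Hence every new solution is a convex combination of original ones, and $\Gamma\subseteq\Pi\subseteq\operatorname{conv}\Gamma$. ∎

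For $k=0$ and fixed $n_0$ and $L$, the polynomial factor can be removed by triangulating the regions (see Appendix B).

**Proposition 12.** *Every rectifier network has a faithful formulation with $k=0$ and at most $(n_0+1)\prod_{l=1}^L(2n_l+4n_0)^{n_0}$ inequalities.*

Together with Corollary 2, this determines the worst-case extension complexity of $\operatorname{conv}\Gamma$, that is, the least $s$ for $k=0$. It is $n^{n_0L}$ up to logarithmic factors.

### 4.3 The Case of Dimension One

The formulations of Corollary 11 need not be exact. If exactness is required, adding inequalities does not help.

**Theorem 13.** *Suppose that $n_1,\dots,n_L\ge3n_0$. There is a network with these widths and one output such that every exact formulation, of any size, has*
$$2^k\ge\prod_{l=1}^L\left(\left\lfloor\frac{n_l}{n_0}\right\rfloor+1\right)^{n_0}.$$

The proof, in Appendix C, combines the one-dimensional construction of Serra et al. (2018) with the midpoint argument of Lubin et al. (2022).

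When $n_0=1$, the right-hand side equals $B$, so the number of integer variables in Theorem 7 cannot be lowered even by one. When all widths equal $3n_0$, the theorem gives $k\ge2N/3$. In that regime, the number of integer variables in (1) is already within a factor $3/2$ of the best possible.

## 5 Discussion

For wide networks, the maximal number of linear regions measures the worst-case cost of a mixed-integer model. That cost can be paid with about $B$ inequalities, with about $\log_2B$ integer variables, or with any mixture in which $2^ks$ is about $B$.

Theorem 1 concerns formulations that are fixed before the objective is known and that give the exact optimum. It does not rule out small approximate models, or cuts generated for one objective. It also uses several outputs, and this cannot be avoided in general. With one input and one output, $\operatorname{conv}\Gamma$ is a polygon with $O(n^L)$ vertices, for which $O(n^{2L/3})$ inequalities suffice (Shitov, 2020). Since the outputs are linear in $h^L$, the bound does apply to single-output networks when the formulation must be faithful for the last hidden layer.

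We do not claim that Theorem 7 speeds up solvers. The constant $M$ in Lemma 9 can be very large, and we have not tested the formulation computationally.

Two gaps remain for fixed $n_0$ and $L$. We do not know whether the logarithmic loss in Theorem 1 is necessary, or whether the quadratic size in Theorem 7 can be made nearly linear.

# Appendices

## A Proof of Lemma 10

Let the binary variables be the digits of an integer $r$, and impose $r\le B-1$. We compute the vector of $\mathcal C$ that has rank $r$ in lexicographic order.

Consider a prefix of a vector of $\mathcal C$ whose next position lies in layer $l$. Define its *state* as $(\delta,j)$, where $\delta=\min\{n_0,n_1-j_1,\dots,n_{l-1}-j_{l-1}\}$ and $j\le\delta$ is the number of ones already placed in layer $l$. There are at most $(n_0+1)^2$ states at each position. The position and the state determine the possible completions. In particular, they determine the number $\nu\le2^N$ of completions that start with 0.

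We process the positions in order. If $r<\nu$, we output 0. Otherwise we output 1 and replace $r$ by $r-\nu$. We then update the state.

Represent the state by its indicator vector. The digits of $\nu$ are fixed linear functions of that vector. The comparison and the conditional subtraction take $O(N)$ AND and NOT gates. Each entry of the next indicator vector is a sum of conjunctions of a current entry with the output bit or its negation. These take $O(n_0^2)$ gates altogether.

A NOT gate is a linear equation. An AND gate with inputs $u,u'$ and output $w$ is given by
$$w\ge0,\qquad w\le u,\qquad w\le u',\qquad w\ge u+u'-1,$$
which forces $w=uu'$ when the inputs are binary. By induction, every continuous variable takes its value in the computation. The $N$ positions need $O(N(N+n_0^2))$ inequalities in total. ∎

## B Proof of Proposition 12

Consider an $n_0$-dimensional polytope with at most $2n_0$ facets, cut by at most $n$ hyperplanes. The full-dimensional simplices in the barycentric subdivision of the resulting complex correspond to chains of faces $G_0\subset\dots\subset G_{n_0}$ with $\dim G_j=j$.

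The affine hull of $G_{j-1}$ is the intersection of the affine hull of $G_j$ with one of at most $n+2n_0$ hyperplanes. So there are at most $(n+2n_0)^{n_0}$ chains of affine hulls. Given these hulls, $G_0$ is determined, and each $G_j$ is determined by choosing one of the two sides of $G_{j-1}$. Hence there are at most $(2n+4n_0)^{n_0}$ simplices.

Apply this to $X$ and the first layer. On each resulting simplex the preactivations of the second layer are affine, and a simplex has $n_0+1\le2n_0$ facets, so we can repeat the argument. After $L$ steps, $X$ is covered by at most $\prod_{l=1}^L(2n_l+4n_0)^{n_0}$ simplices, on each of which $F$ is affine.

Thus $\operatorname{conv}\Gamma$ is the convex hull of the points $(x,F(x))$ with $x$ a vertex of one of these simplices. Writing $(x,y)$ as a convex combination of those points takes one inequality per point. ∎

## C Proof of Theorem 13

We use the following construction from Appendix D of Serra et al. (2018). For every $w\ge3$, there is a layer of $w$ units with one input and with distinct breakpoints in $(0,1)$, such that an affine function of its outputs maps each of the $w+1$ resulting subintervals of $[0,1]$ onto $[0,1]$. In particular, some unit is active inside each subinterval.

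Compose such layers separately on each coordinate, with $w=\lfloor n_l/n_0\rfloor$ at layer $l$. Give the unused units zero weights and bias $-1$. Let $R=\prod_{l=1}^L(\lfloor n_l/n_0\rfloor+1)^{n_0}$. We obtain $R$ interior points of $X$ with distinct patterns. At each of them, no preactivation is zero and every layer has an active unit. These properties persist under small changes of the weights.

For each of these patterns, $\partial F/\partial x_1$ is a polynomial in the entries of $W^1,\dots,W^{L+1}$. It has one monomial for each path of active units from $x_1$ to the output. Every active unit lies on such a path, so distinct patterns give distinct polynomials. After a small generic perturbation of all weights, there are therefore open balls $V_1,\dots,V_R\subset X$ on which $F$ is affine, with pairwise distinct gradients $\gamma_1,\dots,\gamma_R$.

For $a\ne b$, consider the continuous function
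$$\Delta(x,x')=F(x)+F(x')-2F\!\left(\frac{x+x'}2\right)$$
on $V_a\times V_b$. Moving in the direction $(\gamma_a-\gamma_b,\ \gamma_b-\gamma_a)$ fixes the midpoint and changes $\Delta$ at the rate $\|\gamma_a-\gamma_b\|^2>0$. So $\Delta\ne0$ on an open dense subset of $V_a\times V_b$. A finite intersection of open dense subsets of $V_1\times\dots\times V_R$ is nonempty. We can thus choose points $x^{(a)}\in V_a$ such that the midpoint of any two of the points $(x^{(a)},F(x^{(a)}))$ lies outside $\Gamma$.

In an exact formulation, each of these $R$ points lifts to a solution. If $2^k<R$, two of the lifts have integer variables that agree modulo 2. Their midpoint is then a solution whose projection lies outside $\Gamma$, a contradiction. ∎
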